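# The Limits of Deterministic Truthful Mechanisms for Perturbation Stable XOS and Subadditive Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial auction with $m$ items is *$\gamma$-stable* if its optimal allocation stays the unique optimum when one bidder's value for one item is inflated by a factor of $\gamma$. Fikioris and Fotakis showed that a greedy algorithm solves $2$-stable subadditive auctions. They also gave a truthful mechanism, the Extended Parallel 2nd Price Auction (EP2A), that solves $2$-stable submodular auctions. We show how far the second result can be extended beyond submodular bidders. We consider deterministic mechanisms that are truthful on all profiles but need to perform well only on $\gamma$-stable ones, for integer $\gamma$.

For XOS bidders, exact optimality takes $2^{(m-\gamma)/2}/\mathrm{poly}(m)-O(\log m)$ bits of communication. Polynomial communication therefore requires $\gamma\ge m-O(\log m)$, and EP2A is optimal once $\gamma\ge m$. EP2A loses at most a $\frac1{\gamma-1}$ fraction of the welfare of $\gamma$-stable XOS bidders. Reducing this loss to $\frac{1-\varepsilon}{\gamma}$ takes exponential communication whenever $\gamma$ and $m/\gamma$ exceed a constant depending on $\varepsilon$. Finally, for subadditive bidders, even $m$ and $\gamma$ up to a small multiple of $\sqrt m$, a $(\frac12+\varepsilon)$-approximation takes exponential communication. For two bidders this matches the auction that sells all items as one bundle. All lower bounds hold for two bidders with polynomially bounded integer values.

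**Keywords:** Combinatorial Auctions, Perturbation Stability, Truthful Mechanisms, Communication Complexity

## 1 Introduction

A combinatorial auction distributes a set $M$ of $m$ items among $n\ge2$ bidders. Bidder $i$ privately holds a non-decreasing valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. An *allocation* is a tuple $(S_1,\dots,S_n)$ of disjoint bundles, and its *welfare* is $\sum_i v_i(S_i)$.

A valuation is *submodular* if its marginal values are non-increasing. It is *XOS* if it is a maximum of non-negative additive functions, called clauses. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Each class contains the previous one.

A mechanism must find a good allocation while communicating little, and it must make truthful behavior optimal for the bidders. Perturbation stability removes the first difficulty for all three classes. We ask how much it helps when both have to be met.

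### 1.1 Stability and Incentives Beyond Submodular Bidders

**Definition 1** ([FF20]). The *$\gamma$-perturbation* of a profile on bidder $i$ and item $j$ adds $(\gamma-1)v_i(\{j\})$ to $i$'s value for each bundle containing $j$. A profile is *$\gamma$-stable* if one allocation is the unique optimum of the profile and of all its $\gamma$-perturbations.

Fikioris and Fotakis [FF20] proved that in a $2$-stable subadditive profile it is optimal to give each item to the bidder with the highest singleton value for it. We call this the *greedy* allocation.

Their mechanism EP2A prices each item at its second highest singleton value, and lets each bidder buy any subset of her greedy bundle. EP2A is dominant-strategy truthful for all subadditive bidders. Its optimality, however, is proved only for $2$-stable submodular profiles. The following instance, from [FF20, Lemma 2], shows what goes wrong in general.

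**Example 1.** Bob values every non-empty bundle at $1$. Alice values $M$ at $(\gamma+1)m$ and every other non-empty bundle at $(\gamma+1)(m-1)$. Both valuations are XOS. The profile is $\gamma$-stable, and the optimum gives everything to Alice. EP2A charges her $1$ per item, so for $m>\gamma+2$ she buys a single item. ∎

The example defeats item prices, but a discount on the bundle $M$ would repair it. Since the optimal allocation is so easy to find, one might expect some richer pricing scheme to handle all stable XOS profiles, at least when $\gamma$ is a large constant. We show that this expectation is wrong.

### 1.2 Contributions

Our lower bounds concern deterministic mechanisms and integer $\gamma$. As in [FF20, Theorems 4 and 6], the mechanism must be truthful on the whole valuation class, while its welfare is judged only on stable profiles. We require only ex-post truthfulness and allow arbitrary communication, which includes value and demand queries.

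In Section 3 we record two simple guarantees of EP2A. It is optimal on $m$-stable subadditive profiles, and for $\gamma\ge2$ it is a $(1-\frac1{\gamma-1})$-approximation on $\gamma$-stable XOS profiles. Our first two theorems say that both guarantees are essentially the best possible.

In Section 4 we prove that exact optimality on $\gamma$-stable XOS profiles takes $2^{(m-\gamma)/2}/(16m^2)-O(\log m)$ bits (Theorem 1). So the stability needed for truthful optimality with polynomial communication is at most $2$ for submodular bidders, but lies between $m-O(\log m)$ and $m$ for XOS and subadditive bidders.

In Section 5 we prove that a $(1-\frac{1-\varepsilon}\gamma)$-approximation on $\gamma$-stable XOS profiles takes $2^{\Omega(m)}$ bits, provided $C\le\gamma\le m/C$ for a constant $C=C(\varepsilon)$ (Theorem 2). Thus the loss of EP2A is asymptotically optimal in this range, including its leading constant.

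In Section 6 we prove that a $(\frac12+\varepsilon)$-approximation on $\gamma$-stable subadditive profiles takes $2^{\Omega(m)}$ bits, for even $m$ and $\gamma\le\sqrt m/C(\varepsilon)$ (Theorem 3). For $\gamma\geq 2$ the greedy algorithm is exact on these profiles. The resulting gap of $2$ between algorithms and truthful mechanisms is the largest possible for two bidders, because a second price auction for the bundle $M$ achieves $\frac12$.

The two XOS bounds share one argument, in three steps.

1. Stable profiles force the mechanism to offer Alice a discount on any bundle that Bob can spare, and vice versa.
2. A mechanism that communicates little cannot keep track of which bundles a bidder can spare. So it also offers discounts that the valuations do not justify.
3. We find valuations for which *both* bidders receive unjustified discounts on the same items. Averaging over scalings of the two valuations shows that some item is sold twice.

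The contradiction is therefore one of feasibility. It arises on profiles for which the mechanism need not promise any welfare.

### 1.3 Previous Work

Perturbation stability was introduced by Bilu and Linial [BL12]. It was studied for submodular maximization by Chatziafratis et al. [CRV17], and brought to combinatorial auctions in [FF20]. The impossibility result for truthful mechanisms in [FF20, Theorem 6] concerns exact optimization with value queries only.

Dobzinski [Dob16] proved that, on rich domains, a truthful mechanism with low communication presents few different menus. Assadi et al. [AKSW20] used this framework to rule out deterministic truthful approximations better than $\frac34-\frac1{240}$ for two XOS bidders with polynomial communication, whereas algorithms achieve $\frac34$.

Ron et al. [RTWZ24] proved a bound of $0.366$ for three bidders who are subadditive or single-minded, where algorithms achieve $\frac12$. They also proved a bound of $0.618$ for two bidders who are XOS or single-minded. The latter result is closest to ours in method: they bound prices through the approximation guarantee and then count menus. Qiu [Qiu26] recently proved polynomial lower bounds for dominant-strategy mechanisms with many bidders, and used EP2A inside a randomized mechanism for two submodular bidders.

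These communication bounds assume a welfare guarantee on all profiles. Those of [AKSW20, Qiu26] rest on the hardness of simultaneous welfare maximization. On $2$-stable subadditive profiles that problem is easy, since the greedy algorithm is simultaneous.

We borrow several tools:

- Lemma 2 is Dobzinski's menu counting argument [Dob16], adapted to bounded integer values.
- Lemma 3 is a discrete form of Myerson's payment identity [Mye81].
- Random clause families, as in Section 5, are standard in XOS lower bounds [DNS10].
- The base functions of Section 6 are the set cover valuations of Ezra et al. [EFN+19], who proved that two subadditive bidders cannot beat $\frac12$ on *general* profiles with little communication, even without incentives. We modify their functions so that each item has a small effect.

## 2 Notation and Preliminaries

We write $\bar S=M-S$, $[N]=\{1,\dots,N\}$, and $j$ for $\{j\}$. A valuation $w$ is *strictly increasing* if $w(S)<w(T)$ whenever $S\subsetneq T$.

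Let $\mathrm{XOS}_m$ and $\mathrm{SA}_m$ be the XOS and the subadditive valuations with integer values at most $m^{20}$. Restricting to these classes ensures that the lower bounds are not caused by the precision of the values.

A *mechanism* for a class $\mathcal V$ is a deterministic communication protocol that determines an allocation, together with a payment rule. It is *truthful* if, at every profile in $\mathcal V^n$, no bidder can increase her value minus her payment by acting according to another valuation in $\mathcal V$. We assume nothing else about payments.

A mechanism that uses $c$ bits has at most $2^c$ transcripts, and the profiles producing a given transcript form a product set.

**Verifying Stability.** Let $(O_1,\dots,O_n)$ be an allocation. Suppose that every other allocation $(Y_1,\dots,Y_n)$ satisfies the following.

> $(\ast)$ Its welfare falls short of that of $(O_1,\dots,O_n)$ by a positive amount, and this amount exceeds $(\gamma-1)v_i(j)$ for all $i$ and all $j\in Y_i-O_i$.

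Then the profile is $\gamma$-stable with optimum $(O_1,\dots,O_n)$. Indeed, a perturbation on $(i,j)$ can narrow the gap only if $j\in Y_i-O_i$.

Condition $(\ast)$ is preserved when we add bidders with the zero valuation. We therefore prove all lower bounds for two bidders, Alice with valuation $v$ and Bob with valuation $w$. They extend to every $n\ge2$ by fixing the other valuations to zero.

**Lemma 1.** *Let $w$ be strictly increasing, and let $v(Y)=v(Y\cap S)$ for all $Y$. Suppose that every non-empty $Q\subseteq S$ satisfies*
$$v(S)-v(S-Q)>w(\bar S\cup Q)-w(\bar S)+(\gamma-1)\max_{j\in Q}w(j).\tag{1}$$
*Then $(v,w)$ is $\gamma$-stable with optimum $(S,\bar S)$.*

*Proof.* Take an allocation $(Y,Y')\ne(S,\bar S)$ and let $Q=S-Y$. The items that Alice gains have $v(j)=0$, and the items that Bob gains lie in $Q$. If $Q\neq\emptyset$, then $Y'\subseteq\bar S\cup Q$ and (1) gives $(\ast)$. If $Q=\emptyset$, then $Y'\subsetneq\bar S$ and the gap is $w(\bar S)-w(Y')>0$. ∎

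**Menus.** Fix a truthful two-bidder mechanism for $\mathcal V\in\{\mathrm{XOS}_m,\mathrm{SA}_m\}$ that uses $c$ bits. Let $A(v,w)$ be Alice's bundle and $\pi(v,w)$ her payment. The *menu* presented by Bob's valuation $w$ is
$$p_w(Y)=\min\{\pi(v,w):v\in\mathcal V,\ A(v,w)\supseteq Y\}-\min_{v\in\mathcal V}\pi(v,w),$$
where $\min\emptyset=\infty$. It is non-decreasing and $p_w(\emptyset)=0$. Moreover,
$$A(v,w)\ \text{ maximizes }\ v(Y)-p_w(Y)\ \text{ over all } Y\subseteq M.\tag{2}$$
To see this, shift the payments so that the smallest is $0$. Alice then pays at least $p_w(A(v,w))$ when truthful, and some report gives her a superset of $Y$ for $p_w(Y)$ whenever this price is finite.

Let $K=m^{15}$. The *rounded menu* is $q_w(Y)=\min\{K,\lfloor p_w(Y)\rfloor\}$. These definitions and the next two lemmas also apply with the two bidders exchanged.

**Lemma 2** (after [Dob16]). *As $w$ ranges over $\mathcal V$, there are at most $(K+1)2^c$ different rounded menus $q_w$.*

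*Proof.* Let $v_w(\emptyset)=0$ and $v_w(Y)=mK+q_w(Y)$ for $Y\ne\emptyset$. This function is non-decreasing. The clause that spreads $v_w(Y)$ evenly over $Y$ gives each proper subset of $Y$ at most $(1-\frac1m)(m+1)K\le mK$. Hence $v_w\in\mathrm{XOS}_m$.

Label $w$ with the transcript on $(v_w,w)$ and the number $v_w(A(v_w,w))$. The transcript determines the bundle, so there are at most $(K+1)2^c$ labels.

Suppose that $w$ and $w'$ have the same label, with bundle $S$. Then $A(v_w,w')=S$ as well. By (2), every $Y\ne\emptyset$ satisfies
$$mK+q_w(Y)-p_{w'}(Y)\le v_w(S)-p_{w'}(S)=v_{w'}(S)-p_{w'}(S)\le mK.$$
So $q_w\le p_{w'}$, and therefore $q_w\le q_{w'}$. By symmetry, $q_w=q_{w'}$. ∎

**Lemma 3.** *Let $w\in\mathcal V$, and let $xf\in\mathcal V$ for all $x\in[N]$. Suppose that each bundle $Y_x=A(xf,w)$ contains $T$. Then, for every bundle $Z$,*
$$\sum_{x=1}^Nf(Y_x)\ \ge\ Nf(Z)-\big(p_w(Z)-p_w(T)\big).$$

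*Proof.* Let $u_x=xf(Y_x)-p_w(Y_x)$. Since $Y_1\supseteq T$, we have $u_1\le f(Y_1)-p_w(T)$. By (2), $u_{x-1}\ge u_x-f(Y_x)$ for $x\ge2$. Hence $u_N\le\sum_xf(Y_x)-p_w(T)$. Finally, $u_N\ge Nf(Z)-p_w(Z)$ by (2). ∎

**Unjustified Discounts.** In Sections 4 and 5, a valuation is specified by a *pointer*, a *table* and a *scale*. Let $I_1$ and $I_2$ be index sets of size $J$.

- Alice's valuations are $xf_{a,z}$, with pointer $a\in I_1$, table $z\subseteq I_2$ and scale $x\in[N]$.
- Bob's valuations are $yg_{b,z'}$, with pointer $b\in I_2$, table $z'\subseteq I_1$ and scale $y\in[N]$.

Informally, $a\in z'$ means that Bob can spare the items that Alice wants when her pointer is $a$.

**Lemma 4.** *Suppose that for each valuation $w=yg_{b,z'}$, some elements of $I_1$ are designated as cheap, in such a way that*

1. *every $a\in z'$ is cheap, and*
2. *the set of cheap elements is determined by $b$, $y$ and $q_w$.*

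*Suppose the same with the bidders exchanged. If*
$$c<\frac J{16N}-\log_2\big(16N(K+1)\big),\tag{3}$$
*then there are $a,b,z,z'$ with $a\notin z'$ and $b\notin z$ such that $a$ is cheap for $yg_{b,z'}$ for all $y\in[N]$, and $b$ is cheap for $xf_{a,z}$ for all $x\in[N]$.*

*Proof.* Choose $a,b,z,z'$ independently and uniformly. With probability $\frac14$, both $a\notin z'$ and $b\notin z$.

Fix $b$ and $y$, and let $E\subseteq I_1$ be the set of elements that are not cheap for $yg_{b,z'}$. By Lemma 2, $E$ takes at most $(K+1)2^c$ values as $z'$ varies. It is always disjoint from $z'$.

Let $t=J/(16N)$. A fixed set of size at least $t$ is disjoint from $z'$ with probability at most $2^{-t}$. By (3),
$$\Pr[\,|E|\ge t\,]\le(K+1)2^{c-t}<\frac1{16N}.$$
Since $a$ is independent of $E$, we get $\Pr[a\in E]<\frac1{16N}+\frac tJ=\frac1{8N}$. By a union bound over the two bidders and the $N$ scales, the probability that some cheapness requirement fails is less than $\frac14$. ∎

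## 3 Guarantees of EP2A for Stable XOS and Subadditive Valuations

We begin with the upper bounds. EP2A uses $O(nm\log m)$ bits on $\mathrm{SA}_m$, and it is truthful by [FF20, Theorem 4]. Part (b) below uses the same calculation as the price of anarchy bound in [FF20, Theorem 8].

**Proposition 1.** *Let $\gamma\ge2$, and consider a $\gamma$-stable subadditive profile.*

*(a) If $\gamma\ge m$, then EP2A returns the optimal allocation.*

*(b) If the valuations are XOS, then EP2A obtains at least a $1-\frac1{\gamma-1}$ fraction of the optimal welfare.*

*Proof.* Let $(O_1,\dots,O_n)$ be the optimum. For $j\in O_i$, let $\rho_j=\max_{i'\ne i}v_{i'}(j)$.

Take a non-empty $Q\subseteq O_i$. Let $j\in Q$ maximize $\rho_j$, and let $i'\neq i$ satisfy $v_{i'}(j)=\rho_j$. Moving $Q$ to $i'$ is strictly harmful even after the perturbation on $(i',j)$, so
$$v_i(O_i)-v_i(O_i-Q)>v_{i'}(O_{i'}\cup Q)-v_{i'}(O_{i'})+(\gamma-1)\rho_j.\tag{4}$$
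For $Q=\{j\}$, this and subadditivity give $v_i(j)>\rho_j$. So EP2A offers $O_i$ to bidder $i$ at the prices $\rho_j$.

(a) If $|Q|\le m-1$, the right side of (4) is at least $|Q|\rho_j$. If $Q=M$, then $O_{i'}=\emptyset$ and the right side is at least $\gamma\rho_j\ge|Q|\rho_j$. Dropping any non-empty $Q$ therefore strictly lowers the utility of $i$, and she buys $O_i$.

(b) Let $\phi$ be a clause of $v_i$ with $\phi(O_i)=v_i(O_i)$. By (4), $\phi(j)\ge v_i(O_i)-v_i(O_i-j)>(\gamma-1)\rho_j$ for all $j\in O_i$. So buying $O_i$ yields utility at least $(1-\frac1{\gamma-1})v_i(O_i)$. The bundle that $i$ buys has at least this utility, and hence at least this value. ∎

**Remark.** Our lower bounds need truthfulness on unstable profiles. If incentives matter only when the true profile is $2$-stable and subadditive, VCG-based payments in the sense of [NR07] suffice.

Allocate greedily, breaking ties by index. Charge bidder $i$ the greedy welfare without her, minus the others' welfare in the chosen allocation. Whatever she reports, her utility is the true welfare of the outcome minus a term that she cannot affect. Reporting truthfully yields the optimal welfare, and so maximizes her utility.

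## 4 Exact Welfare Maximization for Stable XOS Valuations

We now show that the requirement $\gamma\ge m$ in Proposition 1(a) can be relaxed by at most $O(\log m)$ with polynomial communication.

**Theorem 1.** *Let $m$ be sufficiently large, let $n\ge2$, and let $1\le\gamma\le m-2$ be an integer. Every deterministic truthful mechanism for $\mathrm{XOS}_m$ that returns the optimal allocation on all $\gamma$-stable profiles uses at least*
$$\frac{2^{(m-\gamma)/2}}{16m^2}-O(\log m)$$
*bits of communication.*

The theorem also applies to mechanisms for $\mathrm{SA}_m$, by restricting them to $\mathrm{XOS}_m$. For the proof, fix a mechanism as in the statement. We first show that optimality on stable profiles caps its prices: an increment can exceed its VCG price by only about $\gamma-1$ singleton values, however many items it contains.

**Proposition 2.** *Let $w\in\mathrm{XOS}_m$ be strictly increasing, with $w(M)\le m^{11}$. Let $T\subsetneq S$, where $T\ne\emptyset$ or $|S|=1$. Then $p_w(S)$ is finite and*
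$$p_w(S)-p_w(T)\le w(\bar T)-w(\bar S)+(\gamma-1)\max_{j\in S-T}w(j)+1.\tag{5}$$
*In particular, adding an item $j$ to any bundle raises its price by at most $\gamma w(j)+1$, and $q_w=\lfloor p_w\rfloor$.*

*Proof.* Let $\Delta$ be the right side of (5), and let $\Gamma=\gamma w(M)+1\geq\Delta$. Consider
$$v(Y)=\Gamma\,|Y\cap T|+\Delta\cdot\max\big\{|Y\cap S|,\ (|S|-1)\cdot\mathbf 1[Y\cap S\ne\emptyset]\big\}.$$
This valuation lies in $\mathrm{XOS}_m$, since XOS functions are closed under sums and maxima.

Removing a non-empty $Q$ from $S$ lowers $v$ by at least $\Delta$, which gives (1) when $Q\subseteq S-T$. If $Q$ meets $T$, then $v$ drops by at least $\Gamma$, which again gives (1). By Lemma 1, Alice receives $S$. By (2),
$$p_w(S)-p_w(T)\le v(S)-v(T)=\Delta.$$

The bound for a single item follows from the subadditivity of $w$. It implies $p_w(M)\le m\Gamma<K$. ∎

*Proof of Theorem 1.* Let $\ell=\lfloor(m-\gamma)/2\rfloor$. Split $M$ into sets $L_1$ and $L_2$ of size $\ell$, and a set $P$ of size $k=m-2\ell\ge\gamma$. The bidders will compete for $P$, while $L_1$ and $L_2$ carry the pointers.

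Let $I_1$ consist of the subsets of $L_2$ of size $\lfloor\ell/2\rfloor$, and $I_2$ of the subsets of $L_1$ of that size. Then
$$J=\binom{\ell}{\lfloor\ell/2\rfloor}\ge\frac{2^\ell}{\ell+1}\ge\frac{2^{(m-\gamma)/2}}m.$$
Let $N=m$ and $R=m^3$. For $a\in I_1$ and $z\subseteq I_2$, define
$$\psi_z(Y)=\max_{u\in I_2}\big\{R\,|Y\cap(L_1-u)|+\mathbf 1[u\notin z]\cdot|Y\cap P|\big\},$$
$$f_{a,z}(Y)=R^3|Y\cap a|+R^2|Y\cap L_1|+R\,\psi_z(Y)+|Y|.$$
Define $g_{b,z'}$ in the same way, with the subscripts $1$ and $2$ exchanged. The valuations $xf_{a,z}$ and $yg_{b,z'}$, for $x,y\in[m]$, are XOS, strictly increasing and at most $m^{11}$.

Given pointers $a$ and $b$, let
$$T_1=a\cup(L_1-b),\qquad T_2=b\cup(L_2-a).$$
These two non-empty sets partition $L_1\cup L_2$. For $Q\subseteq P$, the maximum in $\psi_z(T_1\cup Q)$ is attained at $u=b$, because any other $u$ loses at least $R>k$ in the first term. The same holds for Bob. Hence
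$$\begin{aligned}f_{a,z}(T_1\cup Q)&=f_{a,z}(T_1)+\big(1+R\cdot\mathbf 1[b\notin z]\big)|Q|,\\ g_{b,z'}(T_2\cup Q)&=g_{b,z'}(T_2)+\big(1+R\cdot\mathbf 1[a\notin z']\big)|Q|.\end{aligned}\tag{6}$$

*The pointers fix the allocation of $L_1\cup L_2$.* Consider any profile $(xf_{a,z},yg_{b,z'})$, stable or not.

- An item of $a$ always adds at least $R^3$ to Alice's value. By Proposition 2, it adds at most $\gamma m(2R^2+1)+1<R^3$ to her price.
- An item of $L_1-b$ always adds at least $R^2$ to her value. It adds at most $\gamma m+1<R^2$ to her price.

By (2), Alice receives all of $T_1$. Symmetrically, Bob receives all of $T_2$.

*Cheap pointers.* Call $a$ *cheap* for $w=yg_{b,z'}$ if
$$q_w(T_1\cup P)-q_w(T_1)\le y\big((\gamma-1)(R+1)+k+1\big).\tag{7}$$
Define cheapness of $b$ symmetrically. Since $T_1$ depends only on $a$ and $b$, the second condition of Lemma 4 holds.

For the first condition, let $a\in z'$ and apply Proposition 2 with $T=T_1$ and $S=T_1\cup P$. By (6), $w(\bar T)-w(\bar S)=yk$. Also $w(j)\le y(R+1)$ for $j\in P$. So $p_w(S)-p_w(T)$ is at most the right side of (7). That bound is an integer, so it still holds after both prices are rounded down.

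*The contradiction.* Suppose that (3) holds, and take $a,b,z,z'$ from Lemma 4. Let $k_1(x,y)$ and $k_2(x,y)$ be the numbers of items of $P$ that Alice and Bob receive at $(xf_{a,z},yg_{b,z'})$. Put
$$\theta=\gamma-1+\frac{k+2}{R+1}.$$
Since $a$ is cheap for $w=yg_{b,z'}$, we have $p_w(T_1\cup P)-p_w(T_1)\le(R+1)\theta y$. Apply Lemma 3 with $T=T_1$ and $Z=T_1\cup P$, and use (6) with $b\notin z$. Doing the same for Bob, we obtain
$$\sum_{x=1}^mk_1(x,y)\ge mk-\theta y\quad\text{for all }y,\qquad\quad\sum_{y=1}^mk_2(x,y)\ge mk-\theta x\quad\text{for all }x.$$
Add these $2m$ inequalities and use $k_1(x,y)+k_2(x,y)\le k$. This gives $m^2k\ge2m^2k-\theta m(m+1)$, so
$$\theta\ge k-\frac k{m+1}\ge\gamma-1+\frac1{m+1}.$$
This is false, since $\frac{k+2}{m^3+1}<\frac1{m+1}$. Hence (3) fails, which is the claimed bound. ∎

## 5 Approximate Welfare Maximization for Stable XOS Valuations

In the previous construction, almost all the welfare comes from the pointer items, so it says little about approximation. To match Proposition 1(b), we let the two pointers determine the contested set itself.

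**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently large $m$, all $n\ge2$ and all integers $C\le\gamma\le m/C$. Every deterministic truthful mechanism for $\mathrm{XOS}_m$ that obtains at least a $1-\frac{1-\varepsilon}\gamma$ fraction of the optimal welfare on all $\gamma$-stable profiles uses $2^{\Omega_\varepsilon(m)}$ bits of communication.*

*Proof.* Let $N=\lceil20/\varepsilon\rceil$, $\delta=1/N$ and $C=N^5$. Let $m_0$ be the largest multiple of $N^3$ smaller than $m$. Fix a set $M_0$ of $m_0$ items and an item $j_0\notin M_0$. Put
$$k=\delta^2m_0,\qquad R=m^2,\qquad B=kR.$$
Then $\delta k$ is a positive integer and $\gamma\le\delta k/2$. Consequently,
$$Nm+1\le\delta B\qquad\text{and}\qquad\gamma(R+1)\le\delta B.\tag{8}$$

Let $I_1$, $I_2$ and $\{0\}$ be disjoint, with $|I_1|=|I_2|=J=\lfloor e^{\delta^5m_0/10}\rfloor$. For each $u\in I_1\cup I_2\cup\{0\}$, choose a set $A_u\subseteq M_0$ so that, for $t=1,2,3$, any $t$ sets with distinct indices have between $(1-\delta)\delta^tm_0$ and $(1+\delta)\delta^tm_0$ common items.

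Such sets exist. Put each item in each set independently with probability $\delta$. By the Chernoff bound, each of the at most $(2J+1)^3$ requirements fails with probability at most $2e^{-\delta^5m_0/3}$.

Define
$$f_{a,z}(Y)=R\max_{u\in z\cup\{0\}}|Y\cap(A_a-A_u)|+|Y|,$$
$$g_{b,z'}(Y)=R\max_{u\in z'\cup\{0\}}|Y\cap(A_b-A_u)|+|Y|.$$
These valuations are strictly increasing, and their multiples by $1,\dots,N$ lie in $\mathrm{XOS}_m$. Writing $f=f_{a,z}$ and $g=g_{b,z'}$, we use three facts, together with their symmetric versions.

**(F1)** We have $g(j)\le R+1$ for $j\in A_b$, and $g(j)=1$ for the other items. Also $g(M)\le2NB$.

**(F2)** If $a\in z'$, then $g(M)-g(M-A_a-j_0)\le3\delta B$.

Indeed, the set $A_b-A_a$ survives the removal, and it has at most $2\delta k$ fewer items than any other set $A_b-A_u$. The term $|Y|$ contributes at most $m\le\delta B$.

**(F3)** If $a\notin z'$ and $b\notin z$, then all disjoint $Y_1,Y_2$ satisfy
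$$f(Y_1)+g(Y_2)\le f(M)+g(M)-(1-5\delta)B.$$

Indeed, let $A_a-A_u$ and $A_b-A_{u'}$ attain the two maxima. Neither $u$ nor $u'$ lies in $\{a,b\}$. So these two sets share at least $(1-\delta)k-2(1+\delta)\delta k\ge(1-5\delta)k$ items. Each shared item is missing from $Y_1$ or from $Y_2$.

Call $a$ *cheap* for $w=yg_{b,z'}$ if some bundle $Z$ satisfies
$$|A_a-Z|\le\delta^2k\qquad\text{and}\qquad q_w(Z)\le(1-9\delta)By.\tag{9}$$
Define cheapness of $b$ symmetrically. The second condition of Lemma 4 is immediate. The next proposition gives the first.

**Proposition 3.** *If $a\in z'$, then $a$ is cheap for $w=yg_{b,z'}$, for every $y\in[N]$.*

*Proof of Proposition 3.* We use two stable profiles.

The first bounds the price of $j_0$. Let Alice have the valuation $\delta By\cdot\mathbf 1[j_0\in Y]$. Since $\delta By>\gamma y=\gamma w(j_0)$, Lemma 1 applies with $S=\{j_0\}$. The optimal welfare is $w(M)-y+\delta By\le3NBy$.

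If Alice did not receive $j_0$, the mechanism would lose at least
$$\delta By-y\ge\frac{\delta By}2>\frac{3NBy}\gamma,$$
which its guarantee forbids. So she receives $j_0$. Comparing her bundle with $\emptyset$ in (2) gives
$$p_w(j_0)\le\delta By.\tag{10}$$

For the second profile, let $S=A_a\cup\{j_0\}$ and $\tau=(1-10\delta)By$. Let $\phi$ be additive, with $\phi(j)=\gamma w(j)+N^2Ry$ for $j\in S$ and $\phi(j)=0$ otherwise. Note that $\phi(S)\ge\tau$. Give Alice the valuation
$$v(Y)=\max\big\{\phi(Y),\ (\phi(S)-\tau)\cdot\mathbf 1[j_0\in Y]\big\},$$
which lies in $\mathrm{XOS}_m$.

We check (1) for a non-empty $Q\subseteq S$. Its left side is at least $\min\{\phi(Q),\tau\}$. By subadditivity, its right side is at most $\gamma\sum_{j\in Q}w(j)<\phi(Q)$. By (F1), (F2) and (8), its right side is also at most $4\delta By<\tau$. So $(v,w)$ is $\gamma$-stable, with optimal welfare $\mathrm{OPT}=\phi(S)+w(\bar S)$.

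By (F1),
$$\sum_{j\in S}w(j)\le y\big(R\,|A_a\cap A_b|+m\big)\le(1+2\delta)By.$$
Since $|S|\le2Nk$ and $\gamma\ge N^5$, it follows that
$$\mathrm{OPT}\le\big(\gamma(1+2\delta)+2N^3+2N\big)By\le\gamma(1+3\delta)By.$$
As $\varepsilon\ge20\delta$, the mechanism loses at most $(1-20\delta)(1+3\delta)By\le(1-17\delta)By$ on this profile.

Let $Z$ be Alice's bundle. Bob's value is at most $w(M)$, so (F2) gives
$$v(Z)\ge\phi(S)-\big(w(M)-w(\bar S)\big)-(1-17\delta)By\ge\phi(S)-(1-14\delta)By>\phi(S)-\tau.$$
Therefore $v(Z)=\phi(Z)$, and $\phi(S-Z)<\tau\le By$. Every item of $S$ has $\phi(j)\ge N^2Ry$, so $|S-Z|\le\delta^2k$.

Finally, compare $Z$ with $\{j_0\}$ in (2) and use (10):
$$p_w(Z)\le p_w(j_0)+v(Z)-v(j_0)\le\delta By+\tau=(1-9\delta)By.$$
So $Z$ satisfies (9). ∎

We return to the theorem. Suppose that (3) holds, and take $a,b,z,z'$ from Lemma 4. Write $f=f_{a,z}$ and $g=g_{b,z'}$, and let $Y_1(x,y)$ and $Y_2(x,y)$ be the two bundles at the profile $(xf,yg)$.

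Fix $y$ and take $Z$ as in (9). Then $f(Z)\ge f(M)-\delta^2B-m$. The bound in (9) is below $K$, so $p_{yg}(Z)\le(1-9\delta)By+1$. Lemma 3 with $T=\emptyset$, together with (8), gives
$$\sum_{x=1}^Nf(Y_1(x,y))\ge Nf(M)-\delta B-Nm-(1-9\delta)By-1\ge Nf(M)-(1-7\delta)By.$$
The symmetric inequality holds for Bob, for each $x$. Adding all $2N$ inequalities,
$$\sum_{x,y}\big(f(Y_1(x,y))+g(Y_2(x,y))\big)\ge N^2\big(f(M)+g(M)\big)-N(N+1)(1-7\delta)B.$$
By (F3), the left side is at most $N^2(f(M)+g(M))-N^2(1-5\delta)B$. Hence $(1+\delta)(1-7\delta)\ge1-5\delta$, which is false.

So (3) fails, and $c\ge J/(16N)-O(\log m)=2^{\Omega_\varepsilon(m)}$. ∎

## 6 Approximate Welfare Maximization for Stable Subadditive Valuations

For XOS bidders, the ratio of EP2A tends to $1$ as $\gamma$ grows. We conclude by showing that, for two subadditive bidders, stability up to order $\sqrt m$ does not allow any constant improvement over selling $M$ as one bundle.

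**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all sufficiently large even $m$, all $n\ge2$ and all integers $1\le\gamma\le\sqrt m/C$. Every deterministic truthful mechanism for $\mathrm{SA}_m$ that obtains at least a $\frac12+\varepsilon$ fraction of the optimal welfare on all $\gamma$-stable profiles uses $2^{\Omega_\varepsilon(m)}$ bits of communication.*

The idea is as follows. When single items have little effect, small bonuses suffice to make a profile stable. Alice's bonus reveals the optimum to the greedy algorithm. However, her menu does not depend on her bonus, and the bonus is too small to change her choice from the menu by much.

We first build the valuations. Fix an integer $h\ge3$ with $\frac{h+1}{2h-1}<\frac12+\varepsilon$. Let $\Lambda=4h\cdot4^h$ and $C=11\Lambda$.

We need $J=2^{\Omega_h(m)}$ partitions $(A_t^0,A_t^1)$ of $M$ into halves, $t\in[J]$, with the following property.

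> **(P)** Any collection of fewer than $2h$ of these halves, with at most one from each partition, leaves at least $2hm/\Lambda$ items uncovered.

To obtain them, group the items into pairs, and let each partition split each pair independently and uniformly at random. Fix a collection as in (P). The first items of the pairs are uncovered independently, each with probability at least $2\cdot4^{-h}$. By the Chernoff bound, fewer than $m/(2\cdot4^h)=2hm/\Lambda$ of them are uncovered with probability at most $e^{-m/(8\cdot4^h)}$. A union bound over at most $(2J+1)^{2h}$ collections gives (P).

For $\alpha\in\{0,1\}^J$, define
$$\sigma_\alpha(Y)=\min_{I\subseteq[J]}\Big\{m|I|+\Lambda\,\Big|Y-\bigcup_{t\in I}A_t^{\alpha_t}\Big|\Big\},\qquad s_\alpha(Y)=\min\{\sigma_\alpha(Y),hm\},$$
$$F_\alpha(Y)=s_\alpha(Y)+hm-s_\alpha(\bar Y).$$
This is the construction of [EFN+19], except that a cover may omit items at a cost of $\Lambda$ each.

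**Proposition 4.** *$F_\alpha$ is a subadditive valuation, and $F_\alpha(Y)+F_\alpha(\bar Y)=2hm$ for all $Y$. Adding one item changes $F_\alpha$ by at most $2\Lambda$. If $F_\alpha(Y)<hm$ or $\sigma_\alpha(Y)<hm$, then $F_\alpha(Y)=\sigma_\alpha(Y)$.*

*Proof.* We omit the subscript. Both $\sigma$ and $s$ are subadditive valuations with singleton values at most $\Lambda$. By (P), $\sigma(M)\ge2hm$. It follows that $F$ is non-decreasing, that $F(\emptyset)=0$ and $F\ge s$, and that one item changes $F$ by at most $2\Lambda$. The identity $F(Y)+F(\bar Y)=2hm$ is immediate.

Either hypothesis of the last claim implies $\sigma(Y)<hm$. Then $\sigma(\bar Y)>hm$, and so $F(Y)=\sigma(Y)$.

By monotonicity and the identity, subadditivity amounts to $F(X)+F(Y)+F(Z)\ge2hm$ for every partition $(X,Y,Z)$ of $M$. There are three cases.

- If at least two parts have $s=hm$, the inequality follows from $F\ge s$.
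- If no part does, the sum equals $\sigma(X)+\sigma(Y)+\sigma(Z)\ge\sigma(M)$.
- If exactly one does, say $Z$, then $F(Z)=2hm-s(X\cup Y)\ge2hm-F(X)-F(Y)$. ∎

For $\alpha\ne\beta$, let $W(Y)=F_\alpha(Y)+F_\beta(\bar Y)$. Call $X$ a *split* if $X=A_t^{\beta_t}$ for some $t$ with $\alpha_t\ne\beta_t$.

**Proposition 5.** *Every split $X$ has $W(X)\ge(4h-2)m$. For every bundle $Y$, some split $X$ satisfies $W(Y)\le W(X)-|Y\triangle X|$.*

*Proof.* By Proposition 4,
$$W(Y)=4hm-\big(F_\alpha(\bar Y)+F_\beta(Y)\big).$$
For a split, both terms in the parentheses are at most $m$. This proves the first claim.

If $F_\alpha(\bar Y)+F_\beta(Y)\ge3m$, then any split satisfies the second claim, since $|Y\triangle X|\le m$.

Otherwise both terms are below $hm$, so $\sigma_\alpha(\bar Y)+\sigma_\beta(Y)<3m$. The two optimal covers then use at most two halves in total, and leave fewer than $3m/\Lambda$ items of $M$ uncovered. By (P), they use both halves of one partition $t$.

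Each cover has access to only one of these halves. So $Y$ uses a split $X=A_t^{\beta_t}$, and $\bar Y$ uses $\bar X$. Hence $F_\alpha(\bar Y)+F_\beta(Y)=2m+\Lambda|Y\triangle X|$, and the claim follows. ∎

*Proof of Theorem 3.* Let $\mu=3\gamma\Lambda$ and $\nu=2\gamma\mu$. For each $\alpha$, define a valuation for Bob by
$$w_\alpha(Y)=F_\alpha(Y)+\mu\big(\mathbf 1[Y\ne\emptyset]+\mathbf 1[\,|Y|\ge m/2\,]\big).$$
It is subadditive, because the bonus is $\mu$ or $2\mu$ on every non-empty set.

Let $Z_\alpha$ maximize $F_\alpha(Y)+\frac12|Y|-q_{w_\alpha}(Y)$. Label $\alpha$ with the triple
$$\big(q_{w_\alpha},\ Z_\alpha,\ F_\alpha(Z_\alpha)\big).$$
We will show that all labels are different. Lemma 2 then gives $2^J\le(K+1)2^c\cdot2^m\cdot(2hm+1)$, so $c\ge J-m-O(\log m)$, as required.

Suppose that $\alpha\ne\beta$ have the same label, with rounded menu $q$ and bundle $Z$. Since $F_\alpha(Z)=F_\beta(Z)$, Proposition 4 gives
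$$W(Z)=2hm.\tag{11}$$
By Proposition 5, the function $W(Y)+|Y\cap Z|$ is maximized by some split $X$. Let $G(Y)=F_\alpha(Y)+|Y\cap Z|$, and give Alice the valuation
$$v(Y)=G(Y)+\nu\big(\mathbf 1[Y\cap X\ne\emptyset]+\mathbf 1[X\subseteq Y]\big).$$
Her bonus depends only on $Y\cap X$, and is $\nu$ or $2\nu$ when this set is non-empty. So both $v$ and $w_\beta$ lie in $\mathrm{SA}_m$.

*The profile $(v,w_\beta)$ is $\gamma$-stable.* The allocation $(X,\bar X)$ maximizes the welfare without the bonuses. It also maximizes each bonus, because $|\bar X|=m/2$. Moreover,
$$(\gamma-1)v(j)\le(\gamma-1)(2\Lambda+1)<\mu\quad\text{for }j\notin X,$$
$$(\gamma-1)w_\beta(j)\le(\gamma-1)(2\Lambda+\mu)<\nu\quad\text{for all }j.$$
Consider any other allocation $(Y,Y')$. If $X\not\subseteq Y$, then Alice's bonus drops by at least $\nu\ge\mu$. If $X\subseteq Y$, then $Y'\subsetneq\bar X$, so Bob gains no item and his bonus drops by at least $\mu$. In both cases $(\ast)$ holds. The optimal welfare is at least $W(X)\ge(4h-2)m$.

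*Alice's bundle is close to $Z$.* Let $Y=A(v,w_\beta)$. We have $|Y\cap Z|=\frac12(|Y|+|Z|-|Y\triangle Z|)$, so the choice of $Z=Z_\alpha$ gives
$$G(Y)-q(Y)\le G(Z)-q(Z)-\tfrac12|Y\triangle Z|.$$
Comparing $Z_\alpha$ with $\emptyset$ shows that $q(Z)\le2hm+m/2<K$. Thus $p_{w_\beta}(Z)<q(Z)+1$. By (2),
$$G(Y)+2\nu-q(Y)\ge v(Y)-p_{w_\beta}(Y)\ge v(Z)-p_{w_\beta}(Z)\ge G(Z)-q(Z)-1.$$
The two displays give $|Y\triangle Z|\le4\nu+2$.

*The welfare is too small.* One item changes $W$ by at most $4\Lambda$. By (11), the welfare of the mechanism at $(v,w_\beta)$ is at most
$$W(Y)+m+2\nu+2\mu\le(2h+1)m+4\Lambda(4\nu+2)+2\nu+2\mu\le(2h+1)m+20\Lambda\nu.$$
Since $\gamma\le\sqrt m/(11\Lambda)$, we have $20\Lambda\nu=120\gamma^2\Lambda^2\le m$. On this stable profile, the mechanism therefore obtains at most a
$$\frac{2h+2}{4h-2}<\frac12+\varepsilon$$
fraction of the optimal welfare. This contradicts its guarantee, so the labels are all different. ∎

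Theorem 3 is tight for two bidders. It does not determine the best ratio for more subadditive bidders, or for $\gamma$ between order $\sqrt m$ and $m$.
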